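# LINEAR SGD BETWEEN THE MONOTONIC AND ASYMPTOTIC THRESHOLDS

Claude

*Autonomous unpublished manuscript*

A PREPRINT

**ABSTRACT**

SGD on noiseless least squares with i.i.d. observations has two critical learning rates: $\alpha_m$ for monotonic and $\alpha_a$ for asymptotic mean-square convergence. We determine the worst-case behavior between them, over all distributions with the given thresholds. In infinite dimension, the critical learning rate for targets of smoothness $\nu\in[0,\frac12]$ is
$$\alpha_a\big/\cosh^2\big((1-2\nu)\operatorname{arcosh}\sqrt{\alpha_a/\alpha_m}\big).$$
Inverting this formula gives the exact exponents for the transient growth of the error and for the dimension-free decay of the loss. The upper bounds hold for any fixed batch size. At batch size one they are matched up to constants, or up to a logarithm for the loss of the last iterate.

## 1 Overview

We use the setting of Bulatov and Grossman [6]. Observations $x$ are i.i.d. in $\mathbb R^d$, or in a separable Hilbert space ($d=\infty$), and the labels are exactly $\langle w^*,x\rangle$. Assume that $E\|x\|^4<\infty$ and that $H=E[xx']$ is injective. Let $X$ be the average of $xx'$ over a batch of $b$ observations. With learning rate $\alpha>0$, the error $\eta_k=w_k-w^*$ and the loss $\ell_k$ are given by

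$$\eta_{k+1}=(I-\alpha X_k)\eta_k,\qquad \ell_k=\eta_k'H\eta_k .$$

Two thresholds govern this recursion.

- The **monotonic threshold** $\alpha_m$ is the largest number such that
$$\alpha_m E[X^2]\preceq 2H. \tag{1}$$
Below it, every step decreases $E\|\eta_k\|^2$.
- The **asymptotic threshold** $\alpha_a\ge\alpha_m$ is the largest number such that, for all symmetric $A$ of finite rank,
$$\alpha_a E\operatorname{Tr}(XAXA)\le 2\operatorname{Tr}(HA^2). \tag{2}$$
For finite $d$, $E\|\eta_k\|^2\to0$ from every starting point exactly when $\alpha<\alpha_a$.

The ratio $\alpha_a/\alpha_m$ can be arbitrarily large, and between the thresholds the error may grow before it decays. We ask how far it can grow, how much the loss is slowed, and whether convergence survives when $d=\infty$.

Assume $0<\alpha_m<\alpha_a$. All three answers come from one family of learning rates:

$$\alpha_\nu=\frac{\alpha_a}{\cosh^2\big((1-2\nu)\omega\big)},\qquad \omega=\operatorname{arcosh}\sqrt{\frac{\alpha_a}{\alpha_m}},\qquad 0\le\nu\le\tfrac12 . \tag{3}$$

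It increases from $\alpha_0=\alpha_m$ to $\alpha_{1/2}=\alpha_a$. We say that the target has *smoothness* $\nu$ if $\eta_0=H^{\nu/2}\zeta$ for some vector $\zeta$. This is the usual source condition.

**Theorem 1 (critical learning rate).** Let $0\le\nu\le\frac12$.

(a) Let $d\le\infty$ and $b\ge1$. If $\alpha<\alpha_\nu$ and $\eta_0=H^{\nu/2}\zeta$, then $\eta_k\to0$ almost surely and in mean square, and
$$\sum_{k\ge0}E\ell_k\le\frac{(\operatorname{Tr}H)^\nu\,\|\zeta\|^2}{2\alpha\,(1-\alpha/\alpha_\nu)} . \tag{4}$$

(b) Let $d=\infty$ and $b=1$. Take any numbers $0<\alpha_m<\alpha_a$ and any $\alpha>\alpha_\nu$. There are bounded observations with exactly these thresholds, and a target of smoothness $\nu$, for which $\eta_k\not\to0$ almost surely. If $\alpha\ne\alpha_a$, they can be chosen so that $\sup_k\|\eta_k\|=\infty$ almost surely and $\sup_kE\|\eta_k\|^2=\infty$.

So the finite-dimensional criterion $\alpha<\alpha_a$ remains sufficient in Hilbert space for smoothness $\frac12$, and for no smaller smoothness. We do not treat the boundary case $\alpha=\alpha_\nu$.

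For $\alpha_m<\alpha<\alpha_a$, solve $\alpha_\gamma=\alpha$ to get

$$\gamma=\frac12\left(1-\frac{\operatorname{arcosh}\sqrt{\alpha_a/\alpha}}{\operatorname{arcosh}\sqrt{\alpha_a/\alpha_m}}\right)\in\left(0,\tfrac12\right). \tag{5}$$

**Theorem 2 (rates).** Let $\alpha_m<\alpha<\alpha_a$, $d\le\infty$ and $\|\eta_0\|=1$. There is a constant $C$, depending only on $\alpha/\alpha_m$, $\alpha/\alpha_a$ and $b$, such that for all $k\ge1$

$$E\|\eta_k\|^2\le C\min(k,d)^\gamma, \tag{6}$$
$$\frac1k\sum_{j<k}E\ell_j\le\frac{C}{\alpha k^{1-\gamma}}, \tag{7}$$
$$E\ell_k\le\frac{C\log(k+1)}{\alpha k^{1-\gamma}}. \tag{8}$$

**Theorem 3 (sharpness, on typical runs).** Let $b=1$, $0<\alpha_m<\alpha<\alpha_a$ and $0<\varepsilon<1$. There is $c>0$, depending only on $\alpha/\alpha_m$, $\alpha/\alpha_a$ and $\varepsilon$, with the following property. For all integers $k,d\ge1/c$ there are a finitely supported distribution on $\mathbb R^d$ with thresholds exactly $\alpha_m,\alpha_a$, and a unit vector $\eta_0$, such that for each integer $j\in[k/2,k]$, with probability at least $1-\varepsilon$,

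$$\|\eta_j\|^2\ge c\min(k,d)^\gamma\qquad\text{and}\qquad \ell_j\ge\frac{c\min(k,d)^\gamma}{\alpha k}.$$

Thus Eq 6 is sharp up to a constant. Taking $d=k$ shows the same for Eq 7, and for Eq 8 apart from its logarithm.

After an example and a review of earlier work, we prove Theorem 1(a) in Section 3, Theorem 2 in Section 4, and the lower bounds in Section 5. Appendix A proves the trace inequality behind Eq 3. Appendix B collects properties of the second-moment operator.

### 1.1 Example

Suppose $b=1$, $\alpha_m=1$ and $\alpha_a=4$. Then $\cosh\omega=2$, so $\cosh^2(\omega/2)=\frac32$ and $\alpha_{1/4}=\frac83$. At learning rate $\frac83$, the worst case over such distributions is as follows.

- The squared error grows by a factor of order $d^{1/4}$ before it decays.
- The average loss over $k$ steps has order $k^{-3/4}$, against $k^{-1}$ for $\alpha<1$.
- When $d=\infty$, the weights converge for every target of smoothness above $\frac14$. They can be unbounded for any smoothness below $\frac14$.

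## 2 Previous results

For centered Gaussian observations and $b=1$, the mean-square threshold is classical [10]. One has $\alpha\le\alpha_a$ exactly when $\alpha\|H\|<1$ and

$$\alpha\operatorname{Tr}\big(H(I-\alpha H)^{-1}\big)\le2. \tag{9}$$

For general distributions, Défossez and Bach [8] introduced the condition in Eq 2. Jain et al. [11] extended it to minibatches and proved it necessary. Mulayoff and Michaeli [13] studied it for general sample Hessians. Bulatov and Grossman [6] set it against Eq 1, computed both thresholds for Gaussian data, and exhibited non-monotonic convergence between them.

These analyses use the spectral radius $\varrho$ of the second-moment operator, which gives

$$E\|\eta_k\|^2\le\sqrt d\,\varrho^k\|\eta_0\|^2 .$$

This bound depends on the dimension, and $\varrho$ approaches 1 as the smallest eigenvalue of $H$ approaches 0.

Dimension-free analyses for general distributions instead assume

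$$E[\|x\|^2xx']\preceq RH$$

and take $\alpha$ below $2/R$ [1, 3, 15]. The best such $R$ is $2/\alpha_m$. Dereziński and Dong [9] recently proved the $O(1/k)$ last-iterate rate at $\alpha=1/R$. Schliserman and Koren [14] obtained near-optimal last-iterate rates for smooth interpolating losses. For least squares, the smoothness constant is an upper bound on $\|x\|^2$, which is again an admissible $R$.

Dimension-free results up to $\alpha_a$ are known when the fourth moments are a Gaussian-type function of $H$ [16]. We know of no earlier sharp dimension-free result for arbitrary distributions in the range $\alpha_m<\alpha<\alpha_a$.

Our method comes from the $L^p$ theory of Schrödinger semigroups. There, the Stroock–Varopoulos inequality turns a quadratic-form bound into contraction in a range of $L^p$ norms [12], and norms can grow polynomially outside that range [7]. A matrix version of that inequality appears in [2]. The new ingredients here are Lemma 4, a sharp three-term inequality that exploits $X\succeq0$, and data distributions that attain the resulting exponent.

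## 3 Derivation of the critical learning rate

Let $d<\infty$ until Section 3.2. Sections 3 and 4 use only that Eq 1 and Eq 2 hold, and not that $\alpha_m,\alpha_a$ are the largest such numbers. Put

$$r=\frac{\alpha}{\alpha_m},\qquad\theta=\frac{\alpha}{\alpha_a},\qquad\Delta=2r\alpha H-\alpha^2E[X^2]\succeq0 .$$

Note that $r=\theta\cosh^2\omega$. The second-moment operator is

$$T(A)=E[(I-\alpha X)A(I-\alpha X)]=A-\alpha(HA+AH)+\alpha^2E[XAX].$$

It preserves the semidefinite order, and $E[\eta_k'A\eta_k]=\eta_0'T^k(A)\eta_0$. It is self-adjoint on symmetric matrices, with eigenvalues in $[-1,1]$ when $\alpha\le\alpha_a$ (Appendix B).

Eq 1 controls $T$ in operator norm and Eq 2 controls it in Frobenius norm. The following inequality, proved in Appendix A, reaches the Schatten norms in between.

**Lemma 4.** Let $\omega>0$ and $0\le s<1$, and put
$$c_m=\frac{s\sinh 2s\omega}{\sinh2\omega},\qquad c_a=\cosh^2s\omega-c_m\cosh^2\omega .$$
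Then $c_a\ge0$, and for all $X\succeq0$ and $F\succ0$,
$$\operatorname{Tr}(XF^{1+s}XF^{1-s})\le c_a\operatorname{Tr}(XFXF)+c_m\operatorname{Tr}(X^2F^2).$$

Fix $0<\nu\le\frac12$, and set $p=1/\nu$ and $s=1-2\nu$. Given $P\succ0$, take $F=P^{p/2}$, so that $F^{1-s}=P$ and $F^{1+s}=P^{p-1}$. Apply Lemma 4, then Eq 2 to the first term and the definition of $\Delta$ to the second:

$$\alpha^2E\operatorname{Tr}(XP^{p-1}XP)\le2\alpha(c_a\theta+c_mr)\operatorname{Tr}(HP^p)-c_m\operatorname{Tr}(\Delta P^p).$$

Since $c_a\theta+c_mr=\theta\cosh^2s\omega=\alpha/\alpha_\nu$, we obtain the main estimate

$$\operatorname{Tr}\big[P^{p-1}(T(P)-P)\big]\le-2\alpha\Big(1-\frac{\alpha}{\alpha_\nu}\Big)\operatorname{Tr}(HP^p)-c_m\operatorname{Tr}(\Delta P^p). \tag{10}$$

Hölder's inequality in place of Lemma 4 would give only the threshold $\alpha_m^{1-2\nu}\alpha_a^{2\nu}$. In the example of Section 1.1 this is $2$ instead of $\frac83$.

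### 3.1 Total loss

For $\alpha<\alpha_a$ and $\lambda>0$, define

$$A_\lambda=\sum_{j\ge0}(1+\lambda)^{-j-1}T^j(\alpha H)\succ0,\qquad\text{so that}\qquad T(A_\lambda)-A_\lambda=\lambda A_\lambda-\alpha H. \tag{11}$$

Suppose $\delta=1-\alpha/\alpha_\nu>0$. Use $P=A_\lambda$ in Eq 10 and drop the terms containing $\lambda$ and $\Delta$. Hölder's inequality in an eigenbasis of $A_\lambda$ then gives

$$2\delta\operatorname{Tr}(HA_\lambda^p)\le\operatorname{Tr}(HA_\lambda^{p-1})\le\operatorname{Tr}(HA_\lambda^p)^{1-1/p}(\operatorname{Tr}H)^{1/p}.$$

Hence $\operatorname{Tr}(HA_\lambda^p)\le(2\delta)^{-p}\operatorname{Tr}H$. The norm of $H^{1/2}A_\lambda^pH^{1/2}$ is at most its trace, so

$$A_\lambda^p\preceq(2\delta)^{-p}(\operatorname{Tr}H)\,H^{-1}.$$

By the Löwner–Heinz theorem [4], $0\preceq A\preceq B$ implies $A^\nu\preceq B^\nu$ for $0\le\nu\le1$. Therefore

$$A_\lambda\preceq(2\delta)^{-1}(\operatorname{Tr}H)^\nu H^{-\nu}.$$

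Evaluate both sides at $\eta_0$ and let $\lambda\downarrow0$ to obtain Eq 4. For $\nu=0$, Eq 4 follows by telescoping $T(I)\preceq I-2\alpha(1-r)H$.

### 3.2 Infinite-dimensional case

Let $\Pi$ project onto the top $n$ eigenvectors of $H$. The observations $\Pi x$ satisfy Eq 1, because $(\Pi X\Pi)^2\preceq\Pi X^2\Pi$. They satisfy Eq 2 by restricting it to $A=\Pi A\Pi$.

Run SGD on these observations from $\Pi\eta_0$. For each fixed $k$, the iterate converges pathwise to $\eta_k$ as $n\to\infty$. Fatou's lemma therefore carries Eq 4 over to $d=\infty$. The same argument applies to the dimension-free bounds of Theorem 2.

It remains to deduce convergence, for any $d\le\infty$. The vectors $\xi_j=(X_j-H)\eta_j$ are martingale differences, so

$$E\|\eta_k\|^2=\|(I-\alpha H)^k\eta_0\|^2+\alpha^2\sum_{j<k}E\|(I-\alpha H)^{k-1-j}\xi_j\|^2 .$$

By Eq 1,
$$E\|\xi_j\|^2\le E\|X_j\eta_j\|^2\le(2/\alpha_m)E\ell_j,$$
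and the right side is summable by Eq 4. Since $H$ is injective and $\alpha\|H\|<2$ (Appendix B), the powers of $I-\alpha H$ are contractions that tend strongly to 0. Dominated convergence gives $E\|\eta_k\|^2\to0$.

Finally, $\|\eta_{k+1}\|^2\le\|\eta_k\|^2+\alpha^2\|X_k\eta_k\|^2$, and the last terms are summable almost surely. So $\|\eta_k\|$ has an almost sure limit, which must be 0. This proves Theorem 1(a).

### 3.3 Gaussian case

Gaussian data are far from the worst case. Take $b=1$, $\alpha\le\alpha_a$ and $P=(I-\alpha H)^{-1}$. The identity $E[xx'Pxx']=2HPH+\operatorname{Tr}(HP)H$ and Eq 9 give

$$T(P)-P=-\alpha\big(2-\alpha\operatorname{Tr}(HP)\big)H\preceq0 .$$

Eq 9 also forces $\alpha\|H\|\le\frac23$, so $I\preceq P\preceq3I$. Hence $E\|\eta_k\|^2\le3\|\eta_0\|^2$ in every dimension, and the growth in Theorem 3 cannot be seen in this model.

## 4 Derivation of the rates

Let $\alpha_m<\alpha<\alpha_a$. By Section 3.2 we may assume $d<\infty$. We use Eq 10 with $\nu=\gamma$ and $p=1/\gamma$. Its first term on the right now vanishes, and $c_m>0$. Constants $C$ depend only on $r,\theta,b$.

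### 4.1 Average loss

We add a multiple of $I$ to $A_\lambda$ so that the remaining term of Eq 10 can be used. Observe that

$$T(I)-I=2(r-1)\alpha H-\Delta. \tag{12}$$

Put $\tau=1/(2(r-1))$ and $P=A_\lambda+\tau I$. By Eq 11 and Eq 12, $T(P)-P=\lambda A_\lambda-\tau\Delta$. Eq 10 becomes

$$\lambda\operatorname{Tr}(P^{p-1}A_\lambda)\le\operatorname{Tr}\big[\Delta(\tau P^{p-1}-c_mP^p)\big].$$

The left side is at least $\lambda\|A_\lambda\|^p$. For the right side, note that $\tau z^{p-1}-c_mz^p\le\tau(\tau/c_m)^{p-1}$ for all $z\ge0$. Also $\operatorname{Tr}\Delta\le2r\alpha\operatorname{Tr}H\le4rb$ by Appendix B. Thus

$$\|A_\lambda\|\le C\lambda^{-\gamma}. \tag{13}$$

Taking $\lambda=1/k$ gives

$$\sum_{j<k}T^j(\alpha H)\preceq eA_{1/k}\preceq Ck^\gamma I, \tag{14}$$

which is Eq 7.

### 4.2 Distance to the solution

Apply $T^j$ to Eq 12, sum over $j<k$, and use Eq 14. This gives $T^k(I)\preceq Ck^\gamma I$, which proves Eq 6 for $k\le d$.

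For $k>d$, use the semigroup

$$S_t=e^{t(T-\mathrm{Id})}=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}T^j .$$

For $t\ge0$ it preserves the semidefinite order, and $P_t=S_t(I)\succ0$. By Eq 10,

$$\frac{d}{dt}\operatorname{Tr}P_t^p=p\operatorname{Tr}\big[P_t^{p-1}(T(P_t)-P_t)\big]\le0 .$$

So $\|P_t\|\le d^\gamma$. Appendix B shows that, for symmetric $A$,

$$\|T^k(A)-S_k(A)\|_F\le\frac Ck\|A\|_F. \tag{15}$$

Hence $\|T^k(I)\|\le d^\gamma+C\sqrt d/k\le Cd^\gamma$, which completes Eq 6.

### 4.3 Last iterate

Define the entire functions

$$g(t)=\eta_0'S_t(\alpha H)\eta_0,\qquad G(t)=\int_0^tg(u)\,du .$$

For real $t\ge0$ we have $g(t)\ge0$, and $\int_0^\infty e^{-\lambda t}g(t)\,dt=\eta_0'A_\lambda\eta_0$. Eq 13 with $\lambda=1/k$ therefore gives $0\le G\le Ck^\gamma$ on $[0,3k/2]$.

Since $T$ is self-adjoint with eigenvalues at most 1, we have $|g(t)|\le\|\alpha H\|_F\le2b$ whenever $\operatorname{Re}t\ge0$. So $|G|\le4bk$ on the disc $|t-k|\le k$.

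Let $Q$ be the Taylor polynomial of $G$ at $k$, of degree $n=\lceil\log_2(4bk)\rceil$. Cauchy's estimates give $|G-Q|\le4bk\,2^{-n}\le1$ on $[k/2,3k/2]$. Hence $|Q|\le Ck^\gamma$ there.

Bernstein's inequality [5] states that a polynomial of degree at most $n$, bounded by $M$ on $[-1,1]$, has derivative at most $nM$ in absolute value at 0. After rescaling,

$$g(k)=Q'(k)\le\frac{2n}{k}\,Ck^\gamma .$$

By Eq 15, $|\alpha E\ell_k-g(k)|\le C/k$. This proves Eq 8 and completes Theorem 2.

## 5 Derivation of the lower bounds

Let $b=1$ and $\alpha_m<\alpha<\alpha_a$. By rescaling $x$ we may take $\alpha=1$, so the required thresholds are $1/r$ and $1/\theta$. Constants $c,C>0$ depend only on $r,\theta$ unless a subscript says otherwise. Put

$$\rho=e^{2\omega},\qquad a=\frac{2r}{1+\rho},\qquad s=1-2\gamma .$$

The relations $r=\theta\cosh^2\omega$ and $\theta\cosh^2s\omega=1$ become

$$\theta(1+\rho^{-1})=2a,\qquad a(1+\rho^s)(1+\rho^{-s})=2(1+\rho^{-1}). \tag{16}$$

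### 5.1 A chain of subspaces

The observations will pass the error along a chain of subspaces and amplify it at each link. The last subspace is large enough to store the result for a long time.

Fix integers $n,N\ge1$ and a number $q>0$ with $q\sum_{i=0}^n\rho^{2i}\le1$. Take orthogonal coordinate subspaces $V_0,\dots,V_n$ of dimensions

$$d_i=\lceil N^2\rho^i\rceil\quad(i<n),\qquad d_n=\lceil N^4\rho^{2n}\rceil .$$

Let $u_i\in V_i$ be independent vectors with independent, symmetric entries $\pm d_i^{-1/2}$, and let $u_{n+1}=0$. With probability $q_i=q\rho^{2i}$, for $0\le i\le n$, draw an observation of *type $i$*:

$$x=\sqrt a\,\big(u_i+\sqrt\rho\,u_{i+1}\big).$$

With the remaining probability, $x$ is orthogonal to the chain. The component of $\eta_k$ in the chain then evolves on its own, so for now we treat those observations as zero.

Put $t_i=aq_i/d_i$. On $V_i$, the matrix $H$ is the scalar $h_i$, where $h_0=t_0$ and $h_i=(1+\rho^{-1})t_i$ for $i>0$.

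Let $\Psi$ be the scalar $\psi_i$ on each $V_i$, and set $\psi_{n+1}=0$. For type $i$, the value $x'\Psi x=a(\psi_i+\rho\psi_{i+1})$ is deterministic. So $E[xx'\Psi xx']$ is again scalar on each $V_i$, with value

$$a\,t_i\Big[(\psi_i+\rho\psi_{i+1})+\mathbf 1_{i>0}\,(\rho^{-1}\psi_{i-1}+\psi_i)\Big]. \tag{17}$$

*Monotonic threshold.* We have $\|x\|^2\le2r$, with equality whenever $x$ has a component in $V_0$. So this threshold is exactly $1/r$.

*Asymptotic threshold.* Let $P$ equal $\rho^{-i}$ on $V_i$. Eq 16, Eq 17 and $a\le\theta$ give

$$E[xx'Pxx']\preceq2\theta HP. \tag{18}$$

At learning rate $1/\theta$ this says $T(P)\preceq P$. An order-preserving linear map with this property for some $P\succ0$ has bounded powers. Its eigenvalues are therefore at most 1, which by self-adjointness is Eq 2. So this threshold is at least $1/\theta$.

### 5.2 Growth along the chain

Let $m_i(k)$ be the squared norm of the component of $\eta_k$ in $V_i$, and put $K=N^3/q$.

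**Lemma 5.** If $\eta_0$ is a unit vector in $V_0$ and $K/2\le k\le K$, then
$$\Pr\big(m_n(k)\ge c\rho^{2\gamma n}\big)\ge1-C/N .$$

*Proof.* We may assume that $N$ exceeds any given constant, since otherwise the claim is empty for large $C$.

*Step 1: a nearly conserved quantity.* By Eq 16 and $0<s<1$, we have $a(1+\rho^s)<2$. Define

$$\kappa=\frac{2-a(1+\rho^s)}{2-a(1+\rho^{-s})}\in(0,1),\qquad\psi_i=\rho^{-i}\big(\rho^{si}-\kappa\rho^{-si}\big)\quad(0\le i\le n).$$

Then

$$(1-\kappa)\rho^{-2\gamma i}\le\psi_i\le\rho^{-2\gamma i},$$

so consecutive weights are comparable.

We claim that $T(\Psi)-\Psi$ vanishes on $V_i$ for $i<n$. For $0<i<n$, Eq 16 shows that both sequences $\rho^{-i\pm si}$ make Eq 17 equal to $2h_i\psi_i$. For $i=0$, the same equality holds for their combination by the choice of $\kappa$.

On $V_n$, the value of $T(\Psi)-\Psi$ is at most $Ct_n\psi_n\le CqN^{-4}\psi_n$ in absolute value. Thus $Y_k=\eta_k'\Psi\eta_k$ satisfies $Y_0=1-\kappa$ and

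$$\big|E[Y_{k+1}-Y_k\mid\eta_k]\big|\le CqN^{-4}Y_k. \tag{19}$$

*Step 2: concentration.* Put $z_i=u_i'\eta_k$. For an observation of type $i$,

$$|Y_{k+1}-Y_k|=\big|(x'\eta_k)^2x'\Psi x-2(x'\eta_k)(x'\Psi\eta_k)\big|\le C\big(\psi_iz_i^2+\psi_{i+1}z_{i+1}^2\big).$$

Random signs give $E[z_i^4\mid\eta_k]\le3m_i(k)^2/d_i^2$. Also $q_{i-1}\le q_i$ and $q_i/d_i^2\le qN^{-4}$. Hence

$$E[(Y_{k+1}-Y_k)^2\mid\eta_k]\le CqN^{-4}\sum_i\psi_i^2m_i(k)^2\le CqN^{-4}Y_k^2. \tag{20}$$

Eq 19 and Eq 20 imply $EY_{k+1}^2\le(1+CqN^{-4})EY_k^2$. Iterate this and Eq 19, using $KqN^{-4}=1/N$. For all $k\le K$,

$$|EY_k-Y_0|\le C/N,\qquad E(Y_k-Y_0)^2\le C/N. \tag{21}$$

*Step 3: the error reaches $V_n$.* At learning rate 1, Eq 18 gives $T(P)\preceq P-2(1-\theta)HP$. Telescoping,

$$\sum_{j\ge0}\sum_{i=0}^n h_i\rho^{-i}Em_i(j)\le\frac1{2(1-\theta)} .$$

For $i<n$ we have $h_i\rho^{-i}\ge aq/(2N^2)$ and $\psi_i\le1$. So the nonnegative variables $Z_j=Y_j-\psi_nm_n(j)$ satisfy $\sum_jEZ_j\le CN^2/q$. Since $k\ge K/2$, some $j\le k$ has $EZ_j\le C/N$.

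Let $\Pi$ project onto $V_n$. Then $T(\Pi)\succeq(1-2h_n)\Pi$, and $Kh_n\le C/N$. Together with Eq 21 this gives

$$\psi_nEm_n(k)\ge(1-C/N)(EY_j-EZ_j)\ge Y_0-C/N .$$

By Eq 21 again, $EZ_k\le C/N$.

Chebyshev's and Markov's inequalities now show that $Y_k\ge\frac34Y_0$ and $Z_k\le\frac14Y_0$ with probability at least $1-C/N$. On this event,
$$m_n(k)\ge\frac{Y_0}{2\psi_n}\ge\frac{1-\kappa}{2}\rho^{2\gamma n}.\qquad\square$$

### 5.3 Finite-dimensional case

Suppose the space is an orthogonal sum of parts, and every observation lies in a single part. Then Eq 1 and Eq 2 hold if and only if they hold in each part. This is clear for Eq 1. For Eq 2, deleting the off-diagonal blocks of $A$ leaves $x'Ax$ unchanged and does not increase $x'A^2x=\|Ax\|^2$.

A one-dimensional part with observation $\sqrt{2\theta}$ has both thresholds equal to $1/\theta$. So any sum of chains and such one-dimensional parts, with at least one of each, has thresholds exactly $1/r$ and $1/\theta$.

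To prove Theorem 3, fix $N\ge C/\varepsilon$ and put $q=N^3/k$, so that $K=k$. The chain has dimension at most $C_N\rho^{2n}$ and total probability at most $C_N\rho^{2n}/k$. Take the largest $n$ with

$$C_N\rho^{2n}\le\tfrac12\min(k,d).$$

If $\min(k,d)$ is large enough, then $n\ge1$ and $\rho^{2n}\ge c_N\min(k,d)$. Make each remaining coordinate a one-dimensional part, and share the remaining probability among them.

For $k/2\le j\le k$, Lemma 5 gives $m_n(j)\ge c_N\min(k,d)^\gamma$ with probability at least $1-\varepsilon$. Finally, $\|\eta_j\|^2\ge m_n(j)$ and

$$\ell_j\ge h_nm_n(j)\ge\frac{a}{2Nk}\,m_n(j).$$

This proves Theorem 3.

### 5.4 Infinite-dimensional case

Suppose $\alpha_\nu<\alpha<\alpha_a$, so that $\gamma>\nu$. Take a one-dimensional part with probability $\frac12$. For each $N\ge1$, add a chain with parameter $N$, total probability $2^{-N-1}$, and a length $n_N$ to be chosen. The observations are bounded, $H$ is injective, and the thresholds are as required.

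Let $v_N$ be a unit vector in the first subspace of chain $N$. Its eigenvalue $h^{(N)}$ under $H$ is at least $c_N\rho^{-2n_N}$. Start from

$$\eta_0=H^{\nu/2}\sum_{N\ge1}2^{-N}v_N .$$

Let $k_N=\lfloor K\rfloor$, with $K$ taken for chain $N$. By Lemma 5, with probability at least $1-C/N$,

$$\|\eta_{k_N}\|^2\ge c\,4^{-N}(h^{(N)})^\nu\rho^{2\gamma n_N}\ge c_N\rho^{2(\gamma-\nu)n_N}.$$

Here $c_N$ does not depend on $n_N$. Choose $n_N$ so that the right side is at least $N$. Letting $N\to\infty$ shows that $\sup_k\|\eta_k\|=\infty$ almost surely, and that $E\|\eta_{k_N}\|^2\to\infty$.

If $\alpha\ge\alpha_a$, take any such distribution with the required thresholds and start in its one-dimensional part. Each observation there multiplies the error by $1-2\alpha/\alpha_a$. This factor has modulus 1 when $\alpha=\alpha_a$, and modulus above 1 otherwise. This completes Theorem 1(b).

# Appendix

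## A Proof of the trace inequality

Lemma 4 is an identity when $s=0$, so let $0<s<1$. Then $0<c_m<1$. We bound a scalar kernel from below by a positive definite function, as in Delsarte's linear programming method.

### A.1 Scalar inequality

Define

$$W(z)=c_m(\cosh z-\cosh2\omega)-(\cosh sz-\cosh2s\omega).$$

By the choice of $c_m$, we have $W(2\omega)=W'(2\omega)=0$. Write $W=\sum_{i\ge0}\beta_iv^i$ in the variable $v=(z/2\omega)^2$. Then

$$\sum_{i\ge0}\beta_i=\sum_{i\ge1}i\beta_i=0,\qquad\beta_i=(c_m-s^{2i})\frac{(2\omega)^{2i}}{(2i)!}\quad(i\ge1).$$

The factor $c_m-s^{2i}$ increases to a positive limit. So there is $i_0$ with $\beta_i\le0$ for $1\le i<i_0$ and $\beta_i>0$ for $i\ge i_0$.

Divide out the double root at $v=1$:

$$W=\sum_{i\ge1}\beta_i\big(v^i-1-i(v-1)\big)=(1-v)^2\sum_{j\ge0}e_jv^j,$$

where

$$e_j=\sum_{i\ge1}\phi_j(i)\,i\beta_i,\qquad\phi_j(i)=\max\Big(0,\,1-\frac{j+1}{i}\Big).$$

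All these series converge absolutely. Each $\phi_j$ is nondecreasing, so

$$e_j=\sum_{i\ge1}\big(\phi_j(i)-\phi_j(i_0)\big)\,i\beta_i\ge0 .$$

Consequently $W(0)=e_0\ge0$, and $W(z)\ge W(0)(1-v)^2$ for real $z$.

Next, $|\cos(\pi u/2)|\le|1-u^2|$ for all real $u$. For $|u|\le1$ this follows from the product formula for the cosine. For $|u|\ge1$ it follows from $|\cos(\pi u/2)|\le\frac\pi2(|u|-1)$. Therefore

$$W(z)\ge W(0)\cos^2\frac{\pi z}{4\omega}.$$

Put $\sigma=W(0)/2\ge0$. Direct substitution gives
$$\sigma=\sinh^2s\omega-c_m\sinh^2\omega=c_a+c_m-1.$$
In particular $c_a\ge1-c_m>0$, and

$$c_a+c_m\cosh z-\cosh sz=W(z)-\sigma\ge\sigma\cos\frac{\pi z}{2\omega}. \tag{22}$$

### A.2 Matrix inequality

Work in an eigenbasis of $F$, with eigenvalues $f_i=e^{z_i}$. Since $X$ is symmetric, for every real $t$

$$\operatorname{Tr}(XF^{1+t}XF^{1-t})=\sum_{i,j}X_{ij}^2f_if_j\cosh t(z_i-z_j).$$

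Use this with $t=0$, $t=1$ and $t=s$. By Eq 22, the right side of Lemma 4 minus its left side is at least

$$\sigma\sum_{i,j}X_{ij}^2f_if_j\cos\frac{\pi(z_i-z_j)}{2\omega}=\sigma\Big(\|X^{1/2}D_1X^{1/2}\|_F^2+\|X^{1/2}D_2X^{1/2}\|_F^2\Big)\ge0 .$$

Here $D_1$ and $D_2$ are diagonal, with entries $f_i\cos(\pi z_i/2\omega)$ and $f_i\sin(\pi z_i/2\omega)$. $\square$

## B Properties of the second-moment operator

### B.1 Size of $H$

Take $A=uu'$ in Eq 2, with $\|u\|=1$. Jensen's inequality gives $\alpha_a(u'Hu)^2\le2u'Hu$, so $\alpha_a\|H\|\le2$.

For finite $d$, take $A=I$. Since $X$ has rank at most $b$, we have $E\operatorname{Tr}X^2\ge(\operatorname{Tr}H)^2/b$. Hence $\alpha_a\operatorname{Tr}H\le2b$.

### B.2 Eigenvalues

Write $T_\alpha$ for the operator at learning rate $\alpha$. It is self-adjoint for $\langle A,B\rangle=\operatorname{Tr}AB$. For $\alpha\le\alpha_a$, Eq 2 says that $\langle A,T_\alpha A\rangle\le\|A\|_F^2$.

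Split $A=A_+-A_-$ into positive and negative parts, and let $|A|=A_++A_-$. Since $T_\alpha$ preserves order,

$$\langle A,T_\alpha A\rangle\ge-\langle|A|,T_\alpha|A|\rangle\ge-\|A\|_F^2 .$$

So the eigenvalues lie in $[-1,1]$. For $\theta=\alpha/\alpha_a<1$ they stay away from $-1$. Indeed,

$$T_\alpha(A)=\theta^2T_{\alpha_a}(A)+(1-\theta^2)A-(1-\theta)\alpha(HA+AH).$$

Since $\alpha\|H\|\le2\theta$, every eigenvalue is at least

$$-\theta^2+(1-\theta^2)-4\theta(1-\theta)=-1+2(1-\theta)^2 .$$

### B.3 Comparison with the semigroup

Let $\mu$ be an eigenvalue of $T$, with $\theta<1$. If $\mu=1-u\in[0,1]$, then

$$0\le e^{-ku}-(1-u)^k\le\tfrac12ku^2e^{-(k-1)u}\le C/k .$$

If $\mu<0$, then $|\mu|^k$ and $e^{k(\mu-1)}$ decay geometrically by B.2, at a rate depending only on $\theta$. In both cases $|\mu^k-e^{k(\mu-1)}|\le C/k$. Eq 15 follows by self-adjointness.
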